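# Bilevel Optimization with a Lower-level Contraction: $\kappa^9\epsilon^{-2}$ Samples Are Necessary, with or without Warm-start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grazzi, Pontil and Salzo showed that a stochastic bilevel problem whose lower level is a $(1-1/\kappa)$-contraction can be solved with $O(\epsilon^{-2})$ samples, even if the lower-level solver is restarted at every step. For their oracle, the best known dependence on $\kappa$ is $\kappa^9$, while the best known lower bound is $\kappa^4$. We prove that, under their assumptions, every randomized algorithm using this oracle needs $\Omega(\kappa^9\epsilon^{-2})$ samples. The bound holds even when all derivatives are exact. Their method attains it, so warm-start cannot save more than an absolute constant in the worst case. The upper-level constraint is essential. Without it, and with exact derivatives, we show that the optimal complexity for small $\epsilon$ is $\tilde\Theta(\kappa^{17/2}\epsilon^{-7/4})$.

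**Keywords:** bilevel optimization; warm-start; lower bounds; implicit differentiation; sample complexity.

## 1. Introduction

We consider the problem

$$\min_{\lambda\in\Lambda} f(\lambda):=E(w(\lambda),\lambda)\quad\text{subject to}\quad w(\lambda)=\Phi(w(\lambda),\lambda).\tag{1}$$

Here $\Lambda\subseteq\mathbb R^m$ is closed and convex, and $\Phi(\cdot,\lambda)$ is a contraction of $\mathbb R^d$ with constant $q=1-1/\kappa$. The maps $\Phi$ and $E$ are accessed through unbiased estimators $\hat\Phi(\cdot,\cdot,\zeta)$ and $\hat E(\cdot,\cdot,\xi)$. Minimizing $f$ is the *upper-level* (UL) problem, and the fixed-point equation is the *lower-level* (LL) problem. The LL is of *minimization type* if $\Phi(w,\lambda)=w-\nabla_1\mathcal L(w,\lambda)$ with $\mathcal L(\cdot,\lambda)$ strongly convex.

Grazzi, Pontil and Salzo (2023), henceforth GPS, analysed a method called BSGM that solves every LL problem from scratch. It makes the squared norm of the gradient mapping smaller than $\epsilon$ with $O(\epsilon^{-2})$ samples. They deduce optimality from an instance in which the LL plays no role, which leaves the dependence on $\kappa$ open. Their Remark 18 reports $O(\kappa^{16}\epsilon^{-2})$, and $O(\kappa^9\epsilon^{-2})$ under a stronger assumption and with different tuning.

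*Warm-start.* The exponent 9 arises from $\kappa^3/\epsilon$ UL steps, each requiring an LL solve that costs $\kappa^6/\epsilon$ samples. Consecutive LL problems are almost identical, so one might hope to share most of this cost among them. We show that on a constrained problem this can be impossible.

*Contributions.*

- *We determine the sample complexity of the problem class of GPS for their oracle.* Every randomized algorithm needs $\Omega(\kappa^9\epsilon^{-2})$ samples (Theorem 8), even if the only noise is an additive Gaussian vector in the value of $\hat\Phi$. BSGM matches this bound without the stronger assumption (Theorem 13).
- *We show that the constraint changes the exponent of $\epsilon$.* For $\Lambda=\mathbb R^m$ and exact derivatives, the complexity is $\tilde\Theta(\kappa^{17/2}\epsilon^{-7/4})$ when $\epsilon\lesssim\kappa^{-2}$ (Theorems 9 and 15). The upper bound combines warm-start with extrapolation.

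*Notation.* Norms are Euclidean or spectral, and $\mathbb V[Y]=\mathbb E\|Y-\mathbb EY\|^2$. Partial gradients and Jacobians are $\nabla_i$ and $\partial_i$, and $\partial_e$ is the derivative along a unit vector $e$. The letter $C$ denotes absolute constants that may change from line to line. We assume $\kappa\ge2$ and $\epsilon\le1$ throughout.

*Organization.* Section 2 describes the oracle, Section 3 reviews earlier work, and Section 4 states the assumptions. Section 5 builds the hard instances. Sections 6 and 7 prove the lower and upper bounds.

## 2. Reverse-Mode Stochastic Methods

**Definition 1 (Queries and algorithms).** A *query* is a triple $(w,\lambda,v)\in\mathbb R^d\times\Lambda\times\mathbb R^d$. The oracle draws a fresh sample $(\zeta,\xi)$ and returns

$$\hat\Phi(w,\lambda,\zeta),\qquad \partial_1\hat\Phi(w,\lambda,\zeta)^\top v,\qquad \partial_2\hat\Phi(w,\lambda,\zeta)^\top v,\qquad\nabla\hat E(w,\lambda,\xi).$$

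An *algorithm* chooses each query, and finally an output $\hat\lambda\in\Lambda$, as a measurable function of the previous answers and a random seed. It knows $\kappa$, $\epsilon$, $\Lambda$, and the initialization $w_0$ and noise level $\sigma$ of Section 4.

There is no span or memory restriction, so any form of warm-start is allowed.

BSGM is such an algorithm. It iterates $\lambda_{s+1}=P_\Lambda(\lambda_s-\alpha\hat\nabla f(\lambda_s))$, where $P_\Lambda$ is the projection. Its two inner solvers have the form

$$y_{i+1}=y_i+\eta_i\big(\hat T(y_i)-y_i\big).\tag{2}$$

The estimator $\hat\nabla f(\lambda)$, called SID, is computed in four steps with independent samples.

1. Run $t$ steps of (2) with $\hat T=\hat\Phi(\cdot,\lambda,\zeta)$, starting from $w_0(\lambda)$. Call the result $w$.
2. Average $k$ samples of $\nabla\hat E(w,\lambda,\xi)$ to obtain $(\bar g_1,\bar g_2)$.
3. Run $k$ steps of (2) with $\hat T(v)=\partial_1\hat\Phi(w,\lambda,\zeta)^\top v+\bar g_1$, starting from $0$. Call the result $v_k$.
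4. Return $\bar g_2$ plus the average of $k$ samples of $\partial_2\hat\Phi(w,\lambda,\zeta)^\top v_k$.

## 3. Comparison with Related Work

In the table and the discussion below, $\epsilon$ bounds the *squared* norm of the gradient or gradient mapping.

| Reference | Setting | Samples |
|---|---|---|
| Ji et al. (2021); Arbel and Mairal (2022) | minimization type, warm-start | $\tilde O(\kappa^9\epsilon^{-2})$ |
| GPS | contraction | $O(\kappa^{16}\epsilon^{-2})$ |
| GPS | contraction, $\partial_2\Phi$ bounded everywhere | $O(\kappa^9\epsilon^{-2})$ |
| Chen et al. (2026) | quadratic LL | $\Omega(\kappa^4\epsilon^{-2})$ |
| **Theorems 8 and 13** | contraction, or minimization type; constrained | $\Theta(\kappa^9\epsilon^{-2})$ |
| **Corollary 10** | quadratic LL, constrained | $\Omega(\kappa^6\epsilon^{-2})$ |
| **Theorems 9 and 15** | contraction, unconstrained, exact derivatives | $\tilde\Theta(\kappa^{17/2}\epsilon^{-7/4})$ |

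The closest lower bound is that of Chen, Ji and Zhang (2026), whose Hessian-vector oracle returns the same two products as Definition 1. Much more is known for oracles that return only stochastic gradients (Gu et al., 2026; Pan and Yang, 2026; Zhang et al., 2026). There the LL noise costs $\tilde\Theta(\kappa^{11}\epsilon^{-3})$ samples. That bound cannot extend to Definition 1, since BSGM beats it.

Several ingredients of our construction have precedents:

- Chains of hidden directions come from Carmon et al. (2020) and Arjevani et al. (2023).
- Chen et al. (2026) use the LL to amplify the UL variable, and Pan and Yang (2026) place the hard part of the objective in a scalar LL variable.
- Zhang et al. (2026) use an outer chain that stores the objective gap and selects among bounded inner chains. They also compensate the LL objective so that its minimizer is explicit. Our instances share these two features.

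What is new is the source of hardness. Each link of our chain asks for a product $Q\varphi$, while the oracle supplies exact products with $Q^\top$ and only very noisy products with $Q$. The gap between access to a matrix and access to its transpose is studied in linear algebra by Boullé et al. (2024).

Our unconstrained algorithm uses the extrapolation idea of Wang et al. (2017) and Cutkosky and Mehta (2020), together with dyadic summation as in Dwork et al. (2010).

## 4. Assumptions and Preliminary Results

We use the assumptions of GPS (Section 4), with the initial gap and all constants normalized to one. The exceptions are $q$ and the variance of the derivatives.

**Assumption A.** We have $0\in\Lambda$, and $\Phi,E$ are differentiable near $\mathbb R^d\times\Lambda$. A map $w_0:\Lambda\to\mathbb R^d$ is given. For all $w\in\mathbb R^d$ and $\lambda\in\Lambda$:

1. $\|\partial_1\Phi(w,\lambda)\|\le q$ and $\|\nabla_1E(w,\lambda)\|\le1$.
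2. Each $F\in\{\partial_1\Phi,\partial_2\Phi,\nabla_1E,\nabla_2E\}$ satisfies $\|F(w,\lambda)-F(w(\lambda),\lambda)\|\le\|w-w(\lambda)\|$, and $F(w(\lambda),\cdot)$ is 1-Lipschitz on $\Lambda$.
3. $\|\partial_2\Phi(w(\lambda),\lambda)\|\le1$, $\|w(\lambda)-w_0(\lambda)\|\le1$, and $f(0)-\inf_\Lambda f\le1$.

**Assumption B.** The estimators $\hat\Phi,\hat E$ and their derivatives are unbiased. We have $\mathbb V[\hat\Phi(w,\lambda,\zeta)]\le1+\|\Phi(w,\lambda)-w\|^2$. Each $\partial_i\hat\Phi$ and $\nabla_i\hat E$ has variance at most $\sigma\in[0,1]$.

Set $L_f=(1+\kappa)^3$, $\alpha=1/L_f$ and $G_\alpha(\lambda)=\alpha^{-1}(\lambda-P_\Lambda(\lambda-\alpha\nabla f(\lambda)))$. A point is *$\epsilon$-stationary* if $\|G_\alpha(\lambda)\|^2\le\epsilon$.

**Lemma 2 (GPS, Lemma 3 and Corollary 13).** *Under Assumption A, $w(\cdot)$ is $\kappa$-Lipschitz and $\nabla f$ is $L_f$-Lipschitz. The iterates of BSGM from $\lambda_0=0$ satisfy*

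$$\frac1S\sum_{s<S}\mathbb E\|G_\alpha(\lambda_s)\|^2\le\frac{8L_f}S+\frac{10}S\sum_{s<S}\mathbb E\|\hat\nabla f(\lambda_s)-\nabla f(\lambda_s)\|^2.$$

**Lemma 3.** *Let $\lambda^+=\lambda-\alpha G_\alpha(\lambda)$. Every feasible unit direction $e$ at $\lambda^+$ satisfies $-\partial_ef(\lambda^+)\le2\|G_\alpha(\lambda)\|$.*

**Proof.** Optimality of the projection gives $\langle G_\alpha(\lambda)-\nabla f(\lambda),e\rangle\le0$. Moreover, $\|\nabla f(\lambda^+)-\nabla f(\lambda)\|\le L_f\alpha\|G_\alpha(\lambda)\|=\|G_\alpha(\lambda)\|$. ∎

## 5. The Hard Instances

We treat the constrained and unconstrained cases together. We first build a normalized function to be *maximized*, and then realize it as a bilevel problem.

### 5.1 A Chain of Matrix-Vector Products

Let $r=1/32$ and $\beta(v)=(1-\|v\|^2)_+^3$. We use three radial, radially nonincreasing $C^2$ functions with values in $[0,1]$:

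- a *switch* $p$, equal to $1$ for $\|v\|\le r$ and to $0$ for $\|v\|\ge2r$;
- a *reward* $R(v)=\beta(v/(4r))$, which vanishes for $\|v\|\ge4r$;
- a *guide* $\omega(v)=\beta(v/4)$.

Their first two derivatives are bounded by $C$ in every dimension. The radial slope of $R$ on $[r,2r]$ and that of $\omega$ on $[r/3,3]$ are bounded away from zero.

For a vector $v=(v_1,v_2,\dots)$ with finitely many blocks, define the *selectors*

$$\gamma_j(v)=(1-p(v_j))\prod_{i<j}p(v_i).$$

They pick out the first block that is not close to zero.

**Lemma 4 (Selectors).** *We have $\gamma_j\ge0$ and $\sum_j\gamma_j\le1$. For every unit vector $e$, $\sum_j|\partial_e\gamma_j|\le C$ and $\sum_j|\partial_e^2\gamma_j|\le C$, whatever the number of blocks.*

The proof is in Appendix A.1.

Fix an even $n\ge2$ and integers $K,N\ge1$. There are $K$ groups of $n$ *stages* $(k,j)$, ordered lexicographically. The following *secrets* are drawn independently:

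- a matrix $Q\in\mathbb R^{N\times N}$ with i.i.d. $\mathcal N(0,1/N)$ entries;
- *targets* $\varphi_{kj},\psi_{kj},\chi_k$, uniform on the unit sphere of $\mathbb R^N$.

In the unconstrained case, all stages of group $k$ share a single target $\varphi_{kj}=\varphi_k$. Write $\psi_k=(\psi_{kj})_{j\le n}$ and $\chi=(\chi_k)_{k\le K}$.

The variable is $u=(a,b,x,X)$, where $x=(x_j)_{j\le n}$, $X=(X_k)_{k\le K}$, and every block lies in $\mathbb R^N$. Define

$$\begin{aligned}
g_{kj}(u)&=\omega(a-\varphi_{kj})+p(b-Q\varphi_{kj})\,\omega(x_j-\psi_{kj}),\\
F_k(u)&=\sum_{j}\Big[A_1R(x_j-\psi_{kj})+\gamma_j(x-\psi_k)\,g_{kj}(u)\Big]+n\,p\Big(\frac{x-\psi_k}{\sqrt n}\Big)\,\omega\Big(\frac{X_k}n-\chi_k\Big),\\
H(u)&=\sum_k\gamma_k\Big(\frac Xn-\chi\Big)F_k(u),\qquad W(u)=A_2\,n\sum_kR\Big(\frac{X_k}n-\chi_k\Big).
\end{aligned}$$

The absolute constants $A_1,A_2$ are chosen in the proof of Lemma 5. In the unconstrained case we also set $\bar\varphi(X)=\sum_k\gamma_k(X/n-\chi)\varphi_k$.

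Stage $(k,j)$ displays $\varphi_{kj}$, but it displays $\psi_{kj}$ only where $b\approx Q\varphi_{kj}$. Moving $x_j$ to $\psi_{kj}$ starts the next stage. At the end of a group, moving $X_k$ to $n\chi_k$ transfers the accumulated gain from $H$ to $W$. This keeps $\nabla H$ small enough for $H$ to be placed inside a contraction.

By Lemma 4, the function $\sum_j\gamma_jg_{kj}$ and its first two derivatives are bounded by $C$. The rewards act on disjoint blocks, so $0\le F_k\le Cn$, $\|\nabla F_k\|\le C\sqrt n$, $\|\nabla^2F_k\|\le C$ and $\|\nabla_{(b,X)}F_k\|\le C$. A second application of Lemma 4, now at scale $n$, gives

$$\begin{gathered}
0\le H\le Cn,\quad\|\nabla H\|\le C\sqrt n,\quad\|\nabla^2H\|\le C,\quad\|\nabla_{(b,X)}H\|\le C,\\
0\le W\le CnK,\quad\|\nabla W\|\le C\sqrt K,\quad\|\nabla^2W\|\le C/n,\\
\|\bar\varphi\|\le1,\quad\|\partial_e\bar\varphi\|\le C/n,\quad\|\partial_e^2\bar\varphi\|\le C/n^2.
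\end{gathered}\tag{3}$$

Now let $\ell=(a,x,X)$. We specify a domain $\mathcal D$, an input $\tilde a$ for $Q$, and penalties $H_0,W_0$.

- *Constrained case.* Take $\mathcal D=\{\|a\|\le1,\ \|x_j\|\le1,\ \|X_k\|\le n\text{ for all }j,k\}$, $\tilde a=a$, and $H_0=W_0=0$.
- *Unconstrained case.* Take $\mathcal D$ to be the whole space and $\tilde a=\bar\varphi(X)$. Let $J$ be a convex radial $C^2$ function that vanishes on the unit ball and has radial slope $1$ for $\|v\|\ge2$. Set $H_0=J(a)+\sum_jJ(x_j)$ and $W_0=n\sum_kJ(X_k/n)$.

The gradients and Hessians of $H_0$ and $W_0$ obey the same bounds as those of $H$ and $W$. Finally, put

$$U(\ell)=(H-H_0+W-W_0)(a,Q\tilde a,x,X).$$

**Lemma 5 (No early stationary point).** *There is an absolute $c_1>0$ with the following property. If $\|Q\|\le3$, $\ell\in\mathcal D$ and $\|X_K/n-\chi_K\|>2r$, then $\partial_eU(\ell)\ge c_1$ for some feasible unit direction $e$.*

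**Proof.** Suppose first that one of $a,x_j,X_k/n$ has norm at least 2, which can happen only in the unconstrained case. Move that block towards the origin. The penalty decreases at rate 1. The block is at distance at least 1 from each of its targets, so the selectors, the rewards and $\bar\varphi$ are locally independent of it. Its distance to each target decreases, so no other factor decreases. Hence $\partial_eU\ge1$.

Otherwise each of $a,x_j,X_k/n$ is within distance 3 of its targets. Moving a block towards one of its targets is feasible. By convexity, it does not increase the penalty. We distinguish four cases.

*Case 1: $\|X_k/n-\chi_k\|\in[r,2r]$ for some $k$.* Move $X_k$ towards $n\chi_k$. Then $W$ grows at rate at least $A_2/C$. By (3), $H(a,Q\tilde a,x,X)$ changes at a rate bounded in terms of $A_1$ alone. We choose $A_2$ large, after $A_1$.

If Case 1 fails, let $k$ be the first index with $\|X_k/n-\chi_k\|>2r$. Near $\ell$ we then have $H=F_k$, and $\tilde a=\varphi_k$ in the unconstrained case.

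*Case 2: $\|x_j-\psi_{kj}\|\in[r,2r]$ for some $j$.* Move $x_j$ towards $\psi_{kj}$. Its reward term grows at rate at least $A_1/C$, and the last term of $F_k$ does not decrease. The sum $\sum_i\gamma_ig_{ki}$ changes at a rate bounded independently of $A_1$. We choose $A_1$ large.

*Case 3: Case 2 fails, and there is a first $j$ with $\|x_j-\psi_{kj}\|>2r$.* Near $\ell$ we have $\sum_i\gamma_ig_{ki}=g_{kj}$.

- If $\|a-\varphi_{kj}\|\ge r/3$, move $a$ towards $\varphi_{kj}$. The first term of $g_{kj}$ grows at rate at least $1/C$. The second does not decrease, because $Q(\tilde a-\varphi_{kj})$ shrinks or stays zero.
- Otherwise $\|Q(\tilde a-\varphi_{kj})\|\le r$, so the switch in $g_{kj}$ equals 1. Move $x_j$ towards $\psi_{kj}$. Then $g_{kj}$ grows at rate at least $1/C$, and no other term decreases.

*Case 4: $\|x_j-\psi_{kj}\|<r$ for all $j$.* Then $p((x-\psi_k)/\sqrt n)=1$. Move $X_k$ towards $n\chi_k$. The last term of $F_k$ grows at rate at least $1/C$, and $W$ does not decrease. ∎

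### 5.2 The Bilevel Problem

We fix three absolute constants in this order: $c_0$ small, $C_0\ge\max\{1,24/(c_0c_1)\}$ large, and $c$ small. In this subsection, constants denoted by $C$ do not depend on them.

In the constrained case assume $\epsilon\le c$ and take $n=2\lceil\kappa\rceil$. In the unconstrained case assume $\epsilon\le c\kappa^{-2}$ and take $n=2\lceil\kappa^{1/2}\epsilon^{-1/4}\rceil$. Set

$$\mu=2/\kappa,\qquad\delta=C_0\mu^2\sqrt\epsilon,\qquad\rho=\mu\delta,\qquad K=\lfloor c_0\mu/(n\delta^2)\rfloor.$$

For small $c$, in both cases,

$$\mu n\ge4,\qquad n\delta^2\le c_0\mu^2,\qquad K\ge1,\qquad\rho\le1.\tag{4}$$

The UL variable is $\lambda=4\rho\,(a',x',X')$, with $\Lambda=4\rho\mathcal D$. The LL variable is $w=(\delta u,z)$, with $u=(a,b,x,X)$ and $z\in\mathbb R$. The input of $Q$ is $\tilde a=a'$ in the constrained case and $\tilde a=\bar\varphi(X)$ in the unconstrained case. In both cases $\|\tilde a\|\le1$ on $\mathbb R^d\times\Lambda$.

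With $h(w)=c_0\delta^2(H-H_0)(u)$, define

$$\Phi(w,\lambda)=(1-\mu)w+\big(\rho\,(a',Q\tilde a,x',X'),\ h(w)\big),\qquad E(w)=-\frac z2-\frac{c_0\delta^2}{2\mu}(W-W_0)(u).\tag{5}$$

We take $\hat E=E$. The estimator $\hat\Phi$ adds $\zeta\sim\mathcal N(0,I_N/N)$ to the $b$-block of $\Phi$. Thus Assumption B holds with $\sigma=0$.

In the constrained case we also define a version of minimization type. Let $\theta(z)=\mu\,\theta_0(z/\mu)$, where $\theta_0$ is a fixed smooth, compactly supported function equal to the identity on $[-1,1]$. Keep $E$ and the noise, and set

$$\Phi(w,\lambda)=(1-\mu)w+\big(\rho\,(a',Qa',x',X'),\ 0\big)+\nabla P(w),\qquad P=\theta(z)\,h-\frac{h^2}{2\mu}.\tag{6}$$

**Lemma 6 (Properties of the instances).** *Suppose $\|Q\|\le3$.*

1. *Instance (5) satisfies Assumption A, with $w_0$ independent of the secrets. The maps $\partial_i\Phi$ and $\nabla_iE$ are 1-Lipschitz everywhere.*
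2. *Instance (6) satisfies Assumption A, is of minimization type, and has the same $w(\cdot)$ and $f$ as (5).*
3. *No $\lambda\in\Lambda$ with $\|X'_K/n-\chi_K\|>4r$ is $\epsilon$-stationary.*

**Proof.** (1) By (3) and (4), $\|\nabla h\|\le Cc_0\mu$ and $\|\nabla^2h\|\le Cc_0$. In the unconstrained case, the term $\rho Q\bar\varphi(X)$ also depends on $w$. Its first derivative is at most $C\mu/n\le Cc^{1/4}\mu$, and its second is at most $C\mu/(n^2\delta)\le C/C_0$. Hence $\|\partial_1\Phi\|\le1-\mu/2=q$, and $\partial_1\Phi$ is 1-Lipschitz. The matrix $\partial_2\Phi$ is constant, with norm at most $\sqrt{10}/4$.

Since $\delta^2K\le\mu^2$, we have $\|\nabla E\|\le\frac12+Cc_0\le1$. Also $\|\nabla^2E\|\le Cc_0/(\mu n)\le1$.

At the fixed point, $u=(a',Q\tilde a,x',X')$ and $z=h/\mu$. Therefore

$$f(\lambda)=-\frac{c_0\delta^2}{2\mu}\,U\Big(\frac\lambda{4\rho}\Big).\tag{7}$$

As $U(0)\ge0$ and $U\le CnK$, the initial gap is at most $Cc_0^2\le1$.

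It remains to choose $w_0$. In the constrained case take $w_0=0$. Since $\mu n\le6$,

$$\|w(\lambda)\|\le C\delta n\sqrt K+Cc_0\mu\le C\sqrt{c_0}\le1.$$

In the unconstrained case take $w_0(\lambda)=\big(\delta(a',0,x',X'),\,-c_0\delta^2H_0(a',x')/\mu\big)$. Then $\|w(\lambda)-w_0(\lambda)\|\le3\delta+Cc_0\mu\le1$.

(2) This is proved in Appendix A.2.

(3) Suppose $\|G_\alpha(\lambda)\|\le\sqrt\epsilon$, and let $\lambda^+$ be as in Lemma 3. Then

$$\frac{\|\lambda^+-\lambda\|}{4\rho}\le\frac{\alpha}{4C_0\mu^3}\le r,$$

so Lemma 5 applies at $\lambda^+/(4\rho)$. By (7), some feasible direction has $-\partial_ef(\lambda^+)\ge c_0c_1\delta/(8\mu^2)\ge3\sqrt\epsilon$. This contradicts Lemma 3. ∎

## 6. Lower Bounds

### 6.1 The Cost of the Chain

Call a stage $(k,j)$ *charged* if $j\le n/2$ in the constrained case, and if $j=1$ in the unconstrained case. Let $M$ be the number of charged stages multiplied by $\lfloor\rho^{-2}\rfloor$.

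**Lemma 7.** *Let $N\ge C(M+nK)^2$ with $C$ large, and consider any algorithm that makes at most $M$ queries to (5) or (6). With probability at least $3/4$ over the secrets, the noise and the seed, $\|Q\|\le3$ and the output satisfies $\|X'_K/n-\chi_K\|>4r$.*

**Proof.** We compare the real run with a simulated run in which the secrets are disclosed on a fixed schedule.

*The simulated run.* Divide the queries into consecutive *epochs* of length $\lfloor\rho^{-2}\rfloor$, one for each charged stage. At the start of epoch $(k,j)$, disclose the vectors $\varphi,Q\varphi,\psi$ of all earlier stages, and $\chi_1,\dots,\chi_{k-1}$. Then disclose $\varphi_{kj}$.

Call a query in this epoch *safe* if its LL point satisfies

$$\|b-Q\varphi_{kj}\|>4r,\qquad\|x_i-\psi_{ki}\|>4r\ \ (i\ge j),\qquad\|X_l/n-\chi_l\|>4r\ \ (l\ge k).\tag{8}$$

At least half of the blocks $x_i$ are then far from their targets, so $\|x-\psi_k\|/\sqrt n>2r$. Write $\Pi=\prod_{l<k}p(X_l/n-\chi_l)$. In a neighbourhood of a safe query,

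$$H=\sum_{l<k}\gamma_lF_l+\Pi\cdot\Big[\sum_{i<j}\big(A_1R(x_i-\psi_{ki})+\gamma_ig_{ki}\big)+\omega(a-\varphi_{kj})\prod_{i<j}p(x_i-\psi_{ki})\Big].$$

In the same neighbourhood, $W$ reduces to its first $k-1$ terms, and $\bar\varphi=\sum_{l<k}\gamma_l\varphi_l+\Pi\varphi_k$. These truncated expressions involve only disclosed data. The last one has norm at most 1 everywhere.

The answer to a query $(w,\lambda,v)$ is determined by the germs of $H,W,\bar\varphi$ at the query and by the two vectors

$$Q^\top v_b\qquad\text{and}\qquad\rho Q\tilde a+\zeta,\tag{9}$$

where $v_b$ is the $b$-block of $v$. In the simulated run, we answer every query using the truncated expressions. If all its queries are safe, then by induction it coincides with the real run. It therefore suffices to bound probabilities in the simulated run.

*Undisclosed targets.* The vectors $\psi_{ki}$ and $\chi_l$ in (8) are independent of the query. For a fixed $v$ and a uniform unit vector $\psi$, the event $\|v-\psi\|\le1/8$ forces $\langle v/\|v\|,\psi\rangle^2\ge1/2$. By Markov's inequality it has probability at most $2/N$. The vector $\chi_K$ is never disclosed, so the same bound applies to the output. All these events together have probability at most $2(M+1)(n+K)/N$.

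*The product $Q\varphi_{kj}$.* Fix an epoch and write $\varphi=\varphi_{kj}$. Let $Y$ be the span of the inputs $\tilde a$ of earlier epochs and of the $\varphi$-targets of earlier stages. Then $\dim Y\le M+nK$, and $\varphi$ is independent of $Y$. Let $e$ be the normalized projection of $\varphi$ onto $Y^\perp$. By Markov's inequality,

$$\langle\varphi,e\rangle^2\ge1/2\tag{10}$$

except with probability $2(M+nK)/N$.

Assume (10) and consider a query of this epoch. Condition on the seed, on all targets, and on all previous observations of $Q$. These observations are the vectors (9) and the disclosed products. The block $b$ of the query is now fixed. Each observation is linear in $Q$ and the noise, with coefficients determined by earlier observations. Hence the conditional law of $Q$ is the Gaussian law obtained by treating those coefficients as fixed in advance.

Let $V$ be the span of the previous vectors $v_b$. Choose orthonormal $o_1,\dots,o_{N-M}\in V^\perp$. The rows $Q^\top o_i$ are independent $\mathcal N(0,I/N)$ vectors a priori, and the observations $Q^\top v_b$ do not involve them. Every other observation splits row by row, with independent noise. These rows therefore remain independent and Gaussian after conditioning.

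To bound the conditional variance of $\langle o_i,Q\varphi\rangle$ from below, reveal in addition the component of $Q^\top o_i$ orthogonal to $e$. The remaining scalar $\langle o_i,Qe\rangle$ has prior precision $N$. Since $e\perp Y$, only the noisy products of the current epoch depend on it. Each of them adds precision $N\rho^2\langle\tilde a,e\rangle^2\le N\rho^2$, so the posterior precision is at most $2N$. By (10), $\langle o_i,Q\varphi\rangle$ has conditional variance at least $1/(4N)$.

A Gaussian variable $Z$ with variance at least $1/(4N)$ satisfies $\mathbb E\exp(-2NZ^2)\le2^{-1/2}$, whatever its mean. Since $N-M\ge N/2$, the conditional probability that $\|b-Q\varphi\|\le1/8$ is at most

$$\exp(N/32)\,2^{-N/4}\le\exp(-N/8).$$

*Conclusion.* We have $\mathbb P(\|Q\|>3)\le\exp(-N/2)$ (Davidson and Szarek, 2001). The total failure probability is thus at most

$$\frac{2(M+1)(n+K)+2nK(M+nK)}N+M\exp(-N/8)+\exp(-N/2)\le\frac14.\qquad∎$$

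### 6.2 Sample Complexity

**Theorem 8 (Constrained problems).** *There is an absolute $c>0$ such that the following holds for all $\kappa\ge2$ and $\epsilon\le c$. There are dimensions $d,m$ polynomial in $\kappa/\epsilon$, and a product of Euclidean balls $\Lambda$, such that every algorithm with at most $c\kappa^9\epsilon^{-2}$ queries has*

$$\mathbb P\big(\|G_\alpha(\hat\lambda)\|^2>\epsilon\big)\ge3/4$$

*on some problem satisfying Assumptions A and B with $\sigma=0$ and $w_0=0$. The problem can be required to have globally 1-Lipschitz derivatives. Alternatively, it can be required to be of minimization type.*

**Theorem 9 (Unconstrained problems).** *There is an absolute $c>0$ such that the following holds for all $\kappa\ge2$ and $\epsilon\le c\kappa^{-2}$, with $\Lambda=\mathbb R^m$ and suitable $d,m$ polynomial in $\kappa/\epsilon$. Every algorithm with at most $c\kappa^{17/2}\epsilon^{-7/4}$ queries has $\mathbb P(\|\nabla f(\hat\lambda)\|^2>\epsilon)\ge3/4$ on some problem satisfying Assumptions A and B with $\sigma=0$ and globally 1-Lipschitz derivatives.*

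**Proof of both theorems.** Neither $\Lambda$ nor $w_0$ depends on the secrets. By Lemma 7 and averaging, there is a choice of secrets with $\|Q\|\le3$ for which the output satisfies $\|X_K'/n-\chi_K\|>4r$ with probability at least $3/4$. By Lemma 6, this instance is admissible and such an output is not $\epsilon$-stationary.

It remains to compute $M$. We have $nK=\Theta(\mu/\delta^2)=\Theta(\kappa^3/\epsilon)$ and $\lfloor\rho^{-2}\rfloor=\Theta(\kappa^6/\epsilon)$. In the constrained case there are $nK/2$ charged stages, so $M=\Theta(\kappa^9\epsilon^{-2})$. In the unconstrained case there are $K$, so $M=\Theta(\kappa^9\epsilon^{-2}/n)=\Theta(\kappa^{17/2}\epsilon^{-7/4})$. ∎

**Corollary 10 (Quadratic lower level).** *With $\kappa^6$ in place of $\kappa^9$, Theorem 8 holds for problems of minimization type with quadratic $\mathcal L$ and globally 1-Lipschitz $\nabla E$.*

**Proof.** In the constrained instance (5), delete the coordinate $z$ and take

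$$n=2,\qquad\delta=C_0\mu\sqrt\epsilon,\qquad\rho=\mu\delta,\qquad K=\lfloor c_0/\delta^2\rfloor,\qquad E=-c_0\delta^2(H+W)(u).$$

Then $\Phi$ is the gradient step of a quadratic. By (3), $\|\nabla E\|$, $\|\nabla^2E\|$, $\|w(\lambda)\|$ and the initial gap are all at most $C\sqrt{c_0}\le1$. Now $\nabla f=-(c_0\delta/(4\mu))\nabla U$, with $c_0c_1\delta/(4\mu)\ge3\sqrt\epsilon$ and $\alpha\sqrt\epsilon/(4\rho)\le r$. So the proofs of Lemma 6(3) and Lemma 7 apply, and $M=K\lfloor\rho^{-2}\rfloor=\Theta(\kappa^6\epsilon^{-2})$. ∎

**Remark 11 (Scope).** The lower bounds concern the oracle of Definition 1, which is the one BSGM uses. They do not cover methods that evaluate one sample at two different points, since this cancels additive noise. They also do not cover methods that compute forward Jacobian-vector products.

The set $\Lambda$ in Theorem 8 is thin: some of its factors have radius $\Theta(\sqrt\epsilon/\kappa^3)$. Instance (6) has a 1-Lipschitz LL Hessian only in the sense required by GPS, namely relative to the solution $w(\lambda)$. For minimization type together with globally 1-Lipschitz Hessians, we prove only Corollary 10.

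## 7. Matching Upper Bounds

### 7.1 Optimality of BSGM

The next lemma is the SID analysis of GPS (Section 5), with separate step sizes for the two solvers. We include a proof in Appendix A.3. From here on, $\delta$ and $\rho$ denote new parameters.

**Lemma 12 (Error of SID).** *Let Assumptions A and B hold, and let $0<\delta\le\kappa^{-2}$. With the step sizes of Appendix A.3:*

1. *Step 1 with $t=\lceil20\kappa^2/\delta^2\rceil$ gives $\mathbb E\|w-w(\lambda)\|^2\le\delta^2$.*
2. *From any fixed $w$, Steps 2–4 with $k=\lceil1/\delta+\sigma/\delta^2\rceil$ give*
$$\mathbb E\|\hat\nabla f(\lambda)-\nabla f(\lambda)\|^2\le C\kappa^4\big(\delta^2+\|w-w(\lambda)\|^2\big).$$

**Theorem 13.** *Under Assumptions A and B, BSGM with $O(\kappa^9\epsilon^{-2})$ queries returns $\hat\lambda$ with $\mathbb E\|G_\alpha(\hat\lambda)\|^2\le\epsilon/2$. In particular, $\hat\lambda$ is $\epsilon$-stationary with probability at least $1/2$.*

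**Proof.** Take $\delta=c\sqrt\epsilon/\kappa^2$ with $c$ small, and $S=\lceil32L_f/\epsilon\rceil$. Output a uniformly chosen iterate $\lambda_s$, $s<S$, and combine Lemmas 2 and 12. The number of queries is $S(t+3k)=O(\kappa^9\epsilon^{-2})$. ∎

### 7.2 Warm-start with Extrapolation

Let $\Lambda=\mathbb R^m$. A short increment of $\Phi$ can now be estimated from a longer one, which has a better signal-to-noise ratio. For $y=(w,\lambda)$, write $|y|=\|w\|+\kappa\|\lambda\|$, and call $\|w-w(\lambda)\|$ the *LL error* of $y$.

**Lemma 14 (Increments).** *Let $0<\tau\le\min\{1,D\}$ and $\eta\le1/2$. There is a procedure $\mathrm{Diff}_D(y,y')$ that uses at most*

$$C\min\{(D/\tau)^4,\tau^{-2}\}\log(1/\eta)\le CD\tau^{-5/2}\log(1/\eta)$$

*queries and has the following property. If $|y'-y|\le D$ and both LL errors are at most $\min\{1,D\}$, then with probability at least $1-\eta$ its output is within $\tau$ of $\Phi(y')-\Phi(y)$.*

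The proof is in Appendix A.4.

**Theorem 15.** *Under Assumptions A and B with $\Lambda=\mathbb R^m$, an $\epsilon$-stationary point can be found with probability at least $1/2$ using*

$$\tilde O\big(\kappa^{17/2}\epsilon^{-7/4}+\sigma\kappa^7\epsilon^{-2}\big)\quad\text{queries.}$$

**Proof.** For a small absolute $c$, set

$$\delta=\frac{c\sqrt\epsilon}{\kappa^2},\qquad\rho=\frac\delta\kappa,\qquad S=\Big\lceil\frac8{\rho\sqrt\epsilon}\Big\rceil,\qquad\tau=\frac{\rho}{2(3+\log_2S)}.$$

The algorithm maintains points $y_s=(w^s,\lambda_s)$ and estimates $\bar\Phi_s$ of $\Phi(y_s)$. Let $\lambda_0=0$. By Lemma 12(1) and Markov's inequality, $O(\kappa^2/\delta^2)$ queries give a $w^0$ with LL error at most $\delta$, with probability at least $7/8$. Estimate $\Phi(y_0)$ within $\tau$ using Lemma 16. Then, for $s=0,\dots,S-1$:

1. Compute $\hat\nabla f(\lambda_s)$ by Steps 2–4 of SID at $w^s$. Set $\lambda_{s+1}=\lambda_s-\rho\hat\nabla f(\lambda_s)/\|\hat\nabla f(\lambda_s)\|$, with $0/0=0$.
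2. Starting from $u_0=w^s$, run $\lceil2\kappa\rceil$ iterations of $u_{i+1}=\bar\Phi_s+\mathrm{Diff}_{5\delta}(y_s,(u_i,\lambda_{s+1}))$. Call the result $w^{s+1}$.
3. Let $2^j$ be the largest power of two dividing $s+1$, and let $s'=s+1-2^j$. Set $\bar\Phi_{s+1}=\bar\Phi_{s'}+\mathrm{Diff}_{5\delta2^j}(y_{s'},y_{s+1})$.

The output is a uniformly chosen $\lambda_s$ with $s<S$.

Take $\eta=1/(C\kappa S)$ in every estimate. Consider an idealized run in which the initial point, and any estimate of a value or increment of $\Phi$, is replaced by the exact quantity whenever it misses its tolerance. We check below that the hypotheses of Lemma 14 always hold in this run. By a union bound, it then agrees with the real run with probability at least $3/4$.

*Tracking.* The error of $\bar\Phi_s$ is at most $\tau$ times one plus the number of ones in the binary expansion of $s$. Hence each $u_{i+1}$ is within $\rho/2$ of $\Phi(u_i,\lambda_{s+1})$.

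Suppose $y_s$ has LL error at most $\delta$. Then $\|u_0-w(\lambda_{s+1})\|\le2\delta$, and contraction gives

$$\|u_i-w(\lambda_{s+1})\|\le\tfrac12\delta+\tfrac32q^i\delta.$$

So all inner points have LL error at most $2\delta$ and lie within $5\delta$ of $y_s$ in the norm $|\cdot|$. Moreover, $y_{s+1}$ has LL error at most $\delta$. By induction and the triangle inequality, every call to $\mathrm{Diff}$ satisfies the hypotheses of Lemma 14.

*Descent.* Smoothness gives

$$f(\lambda_{s+1})\le f(\lambda_s)-\rho\|\nabla f(\lambda_s)\|+2\rho\|\hat\nabla f(\lambda_s)-\nabla f(\lambda_s)\|+L_f\rho^2/2.$$

Summing and using Lemma 12(2), we obtain in the idealized run

$$\mathbb E\|\nabla f(\hat\lambda)\|\le\frac1{\rho S}+C\kappa^2\delta\le\frac{\sqrt\epsilon}4.$$

By Markov's inequality this run fails with probability at most $1/4$. The real run therefore succeeds with probability at least $1/2$.

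*Cost.* Initialization uses $\tilde O(\kappa^6/\epsilon)$ queries. Step 1 uses $3Sk=O(\kappa^5\epsilon^{-3/2}+\sigma\kappa^7\epsilon^{-2})$ in total, and Step 2 uses $\tilde O(S\kappa^5)=\tilde O(\kappa^8/\epsilon)$. In Step 3, each $j\le\log_2S$ occurs at most $S/2^j$ times. Its total cost is thus $\tilde O(S\delta\tau^{-5/2})=\tilde O(\kappa^{17/2}\epsilon^{-7/4})$. ∎

## 8. Conclusions

For the problem class and oracle of GPS, the minimax sample complexity is $\Theta(\kappa^9\epsilon^{-2})$, and it is attained without warm-start. Noise in the values of the LL map is enough to force this cost. Without constraints, warm-start and extrapolation reduce the cost of that noise to $\tilde\Theta(\kappa^{17/2}\epsilon^{-7/4})$ for small $\epsilon$. We have not proved a lower bound matching the derivative-noise term $\sigma\kappa^7\epsilon^{-2}$ of Theorem 15.

## Appendix A. Remaining Proofs

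### A.1 Proof of Lemma 4

Write $p_i=p(v_i)$ and $\pi_i=\prod_{l<i}p_l$. For $i<k$, write $\pi_{ik}=\prod_{l<k,\,l\ne i}p_l$. Consider independent trials with success probabilities $p_i$. Then $\gamma_i=\pi_i(1-p_i)$ is the probability that the first failure is at $i$. Likewise, $\pi_{ik}(1-p_i)(1-p_k)$ is the probability that the first two failures are at $i$ and $k$. Each family therefore sums to at most 1.

The $\gamma_j$ are multilinear in the $p_i$, and direct differentiation gives

$$\sum_j\Big|\frac{\partial\gamma_j}{\partial p_i}\Big|\le2\pi_i,\qquad\sum_j\Big|\frac{\partial^2\gamma_j}{\partial p_i\partial p_k}\Big|\le2\pi_{ik}.$$

Since $1-p$ is nonnegative with bounded Hessian, $\|\nabla p\|\le C\sqrt{1-p}$. Let $e_i$ be the blocks of $e$. By the chain rule and the Cauchy–Schwarz inequality,

$$\sum_j|\partial_e\gamma_j|\le C\sum_i\pi_i\sqrt{1-p_i}\,\|e_i\|\le C,$$

$$\sum_j|\partial_e^2\gamma_j|\le C\sum_i\|e_i\|^2+C\sum_{i<k}\pi_{ik}\sqrt{(1-p_i)(1-p_k)}\,\|e_i\|\|e_k\|\le C.\qquad∎$$

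### A.2 Proof of Lemma 6(2)

Here $H_0=0$, so (3) and (4) give

$$0\le h\le Cc_0\mu^2,\qquad\|\nabla h\|\le Cc_0\mu,\qquad\|\nabla^2h\|\le Cc_0.$$

Also $|\theta^{(i)}|\le C\mu^{1-i}$ for $0\le i\le3$. In the variables $(\delta u,z)$,

$$\nabla P=\begin{pmatrix}(\theta-h/\mu)\nabla h\\\theta'h\end{pmatrix},\qquad\nabla^2P=\begin{pmatrix}(\theta-h/\mu)\nabla^2h&0\\0&0\end{pmatrix}+\begin{pmatrix}-\nabla h\nabla h^\top/\mu&\theta'\nabla h\\\theta'\nabla h^\top&\theta''h\end{pmatrix}.$$

Hence $\|\nabla^2P\|\le Cc_0\mu\le\mu/2$. So (6) is a $q$-contraction. It equals $w-\nabla_1\mathcal L$ for the $(1/\kappa)$-strongly convex function

$$\mathcal L=\tfrac\mu2\|w\|^2-\rho\langle(a',Qa',x',X'),\delta u\rangle-P.$$

At the fixed point of (5) we have $z=h/\mu\in[0,\mu]$. There $\theta=h/\mu$ and $\theta'=1$, so $\nabla P=(0,h)$. The two maps therefore have the same fixed point.

It remains to check Assumption A(2) for $\partial_1\Phi=(1-\mu)I+\nabla^2P$, which does not depend on $\lambda$. The second matrix in $\nabla^2P$ is $Cc_0$-Lipschitz by the bounds above. The function $\theta-h/\mu$ is $C$-Lipschitz and vanishes at $w(\lambda)$. So the first matrix has norm at most $Cc_0\|w-w(\lambda)\|$. For small $c_0$ the assumption follows. ∎

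### A.3 Proof of Lemma 12

Let $T$ be a $q$-contraction with fixed point $y^*$, and let $\hat T$ be unbiased with $\mathbb V[\hat T(y)]\le s_1+s_2\|T(y)-y\|^2$. Conditionally on $y_i$, iteration (2) satisfies

$$\mathbb E\|y_{i+1}-y^*\|^2=(1-\eta_i)\|y_i-y^*\|^2+\eta_i\|T(y_i)-y^*\|^2-\eta_i(1-\eta_i)\|T(y_i)-y_i\|^2+\eta_i^2\mathbb V[\hat T(y_i)].$$

Take $\eta_i=2\kappa/(i_0+i)$ with $i_0=2\kappa(1+s_2)$. Then $\eta_i(1+s_2)\le1$, so the right-hand side is at most $(1-\eta_i/\kappa)\|y_i-y^*\|^2+\eta_i^2s_1$. Multiplying by $(i_0+i)(i_0+i-1)$ and telescoping gives

$$\mathbb E\|y_t-y^*\|^2\le\frac{i_0^2\|y_0-y^*\|^2}{t^2}+\frac{4\kappa^2s_1}t.\tag{11}$$

Part 1 is the case $s_1=s_2=1$.

For Part 2, let $\Delta=\|w-w(\lambda)\|$ and $v(w)=(I-\partial_1\Phi(w,\lambda)^\top)^{-1}\nabla_1E(w,\lambda)$. Then $\|v(w)\|\le\kappa$ and $\|v(w)-v(w(\lambda))\|\le(\kappa+\kappa^2)\Delta$. The vector

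$$g(w)=\nabla_2E(w,\lambda)+\partial_2\Phi(w,\lambda)^\top v(w)$$

equals $\nabla f(\lambda)$ at $w=w(\lambda)$. By Assumption A, $\|g(w)-\nabla f(\lambda)\|\le4\kappa^2\Delta$.

In Step 3, condition on $\bar g_1$. Since $\|v\|\le\kappa(\|T(v)-v\|+\|\bar g_1\|)$, we can apply (11) with $s_2=2\sigma\kappa^2$ and $s_1=2\sigma\kappa^2\|\bar g_1\|^2$. The fixed point has norm at most $\kappa\|\bar g_1\|$, and its mean squared distance from $v(w)$ is at most $\kappa^2\sigma/k$. As $\mathbb E\|\bar g_1\|^2\le2$,

$$\mathbb E\|v_k-v(w)\|^2\le C\Big(\frac{\kappa^4+\sigma^2\kappa^8}{k^2}+\frac{\sigma\kappa^4}k\Big)\le C\kappa^4\delta^2.$$

In particular, $\mathbb E\|v_k\|^2\le C\kappa^2$. Finally, $\|\partial_2\Phi(w,\lambda)\|\le1+\Delta$, so

$$\mathbb E\|\hat\nabla f(\lambda)-g(w)\|^2\le\frac{3\sigma}k\big(1+\mathbb E\|v_k\|^2\big)+3(1+\Delta)^2\,\mathbb E\|v_k-v(w)\|^2\le C\kappa^4(\delta^2+\Delta^2).\qquad∎$$

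### A.4 Proof of Lemma 14

Let $t=\max\{1,\tau/(24D^2)\}$ and $y''=y+t(y'-y)$. The procedure estimates $\Phi(y)$ and $\Phi(y'')$ within $t\tau/4$ each, using Lemma 16. It returns their difference divided by $t$. The estimation error is at most $\tau/2$.

*Bias.* There is none if $t=1$, so let $t>1$. Write $y=(w,\lambda)$ and $y^*=(w(\lambda),\lambda)$. For any $\bar y=(\bar w,\bar\lambda)$, Assumption A(2) and Lemma 2 give

$$\|\partial_i\Phi(\bar y)-\partial_i\Phi(y^*)\|\le\|\bar w-w(\bar\lambda)\|+(1+\kappa)\|\bar\lambda-\lambda\|\le3|\bar y-y^*|.$$

The segment $[y,y'']$ lies within $2tD$ of $y^*$. By the mean value inequality, both $(\Phi(y'')-\Phi(y))/t$ and $\Phi(y')-\Phi(y)$ are within $6tD^2$ of $\partial\Phi(y^*)(y'-y)$. The bias is therefore at most $12tD^2=\tau/2$.

*Cost.* If $t>1$, then $tD\le1$. If $t=1$, then $y''=y'$. In both cases $y$ and $y''$ have LL error at most 2, so $\hat\Phi$ has variance at most 17 at these points. Lemma 16 uses $C(1+(t\tau)^{-2})\log(1/\eta)$ queries, which gives the first bound. The second follows from $\min\{A^4,B\}\le AB^{3/4}$. ∎

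## Appendix B. A Standard Lemma

**Lemma 16 (Geometric median of means; Minsker, 2015).** *Let $Y$ be a random vector with $\mathbb V[Y]\le V$, and let $\eta\le1/2$. From $C(1+V/\tau^2)\log(1/\eta)$ independent copies of $Y$, one can compute an estimate that is within $\tau$ of $\mathbb EY$ with probability at least $1-\eta$.*

## References

- M. Arbel and J. Mairal. Amortized implicit differentiation for stochastic bilevel optimization. *ICLR*, 2022.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- N. Boullé, D. Halikias, S. Otto and A. Townsend. Operator learning without the adjoint. *JMLR*, 2024.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- L. Chen, K. Ji and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.
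- A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- R. Grazzi, M. Pontil and S. Salzo. Bilevel optimization with a lower-level contraction: optimal sample complexity without warm-start. *JMLR*, 24, 2023. Corrected version: arXiv:2202.03397.
- Z. Gu, Q. Wu and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
- K. Ji, J. Yang and Y. Liang. Bilevel optimization: convergence analysis and enhanced design. *ICML*, 2021.
- S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.
- L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
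- M. Wang, E. Fang and H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 2017.
- H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633, 2026.
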